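\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm\theta}
\newcommand{\tth}{\tilde{\bm\theta}}
\newcommand{\bz}{\bm z}
\newcommand{\bx}{\bm x}
\newcommand{\bA}{\bm A}
\newcommand{\bU}{\bm U}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf A short proof of risk consistency for online federated classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a corrected form of the Bayes risk consistency theorem of Guo et al.\ (2025) for their private online distance-weighted discriminant classifier. The proof works directly with the update formula. It needs no asymptotic normality, convergence rate or calibration inequality, and the only limit theorem it uses is the law of large numbers. A correction is unavoidable, since a two-point distribution refutes the statement as printed. Under explicit conditions on the data stream, we identify the limit of the estimator. This gives the claimed conclusion in the situation that the original proof presupposes and, in the absence of ties, a necessary and sufficient criterion for it. The result allows heterogeneous clients, unbounded covariates, irregular batch sizes and an arbitrary initial value.
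\end{abstract}

\noindent{\it Keywords:} Bayes risk; Distance-weighted discriminant; Renewable estimation; Stochastic approximation; Streaming data.

\section{Introduction}

When observations reach many clients in successive batches, it is attractive to update a shared classifier from summaries and then discard the raw data. Renewable estimation \citep{luo2020} does this by accumulating curvature matrices. \citet{guo2025} applied the idea to the generalized distance-weighted discriminant (DWD) of \citet{marron2007} and \citet{wang2018}, and perturbed each update for privacy. Their statistical theory culminates in their Theorem 3, which asserts that the misclassification risk of the resulting classifier converges in probability to the optimal risk. Their argument first treats consistency and asymptotic normality to obtain a rate. It then compares the online and full-data objectives by Taylor expansion, estimates six remainder terms, and invokes a calibration lemma.

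The closest convergence results concern stochastic Newton methods. \citet{bercu2020} studied logistic regression, \citet{boyer2023} treated general convex losses, and \citet{godichon2023} allowed streaming batches. These works rely on the Robbins--Siegmund theorem. The general results in the last two assume identically distributed data and a matrix chosen before the current batch is seen. Here the matrix involves the current batch, and the expected objective changes with the size and composition of that batch.

The techniques we use are classical. Freezing a recursion over short windows, once it is known to return to a compact set, is the method of \citet{ljung1977} and \citet{kushner1978}; \citet{kulkarni1996} gave an elementary deterministic treatment of stochastic approximation. The quadratic expansion in our stability step is familiar from the online Newton method \citep{hazan2007}, and the drift argument goes back to \citet{foster1953}. It is also known that minimizing a convex loss over linear rules need not minimize the error rate \citep{bendavid2012}, and that the DWD intercept is sensitive to class imbalance \citep{qiao2010}. Our counterexample is an instance of these phenomena.

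This article is concerned with Theorem 3 of \citet{guo2025}. Their offline convergence and privacy theorems are separate statements, which we neither use nor reprove. The contributions are the following.
\begin{itemize}
\item We derive consistency from two inequalities. The first prevents the iterates from escaping to infinity, and rests on the fact that the DWD curvature times the squared margin is bounded. The second shows that a window of batches acts like one gradient step. The curvature matrices need not converge.
\item We pass from the estimator to its risk by continuity. This removes the normal limit, the rate, the six remainder terms and the calibration lemma.
\item We show that the theorem as printed is false, so it cannot be proved verbatim. Under our conditions, and barring ties, we prove its conclusion in every case in which that conclusion is true.
\end{itemize}

\section{Preliminary and problem setup}

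This section recalls the loss function and fixes the notation.

\subsection{Distance-weighted discriminant}

For $q>0$ put $u_0=q/(q+1)$. The generalized DWD loss is
\[
V_q(u)=\begin{cases}1-u,&u\le u_0,\\ (q+1)^{-1}(u_0/u)^q,&u>u_0.\end{cases}
\]
It is positive and convex, strictly convex on $(u_0,\infty)$, and satisfies $V_q(u)\ge1-u$. Its derivative is Lipschitz and takes values in $[-1,0)$. For a fixed $\varepsilon>0$, the smoothed curvature $\tilde V_q''$ of \citet{guo2025} vanishes to the left of $u_0-\varepsilon$, equals $(q+1)u_0^{q+1}u^{-q-2}$ to the right of $u_0+\varepsilon$, and interpolates linearly between these points. We use only the bound
\begin{equation}\label{curv}
0\le \tilde V_q''(u)\le \frac{C}{1+u^2}.
\end{equation}

\subsection{Notation and problem setup}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for a constant whose value may change. For $(\bx,y)\in\mathbb R^p\times\{-1,1\}$, let $\bar\bx=(1,\bx^T)^T$ and $\bz=y\bar\bx$, so that $\|\bz\|\ge1$. The parameter is $\bt=(\beta_0,\bm\beta^T)^T$, and $\bm W=\operatorname{diag}(0,1,\dots,1)$.

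Batch $D_b$ contains $n_b\ge1$ observations, of which $n_b^{(m)}$ come from client $m\in\{1,\dots,M\}$. These numbers are deterministic, and $N_b=n_1+\dots+n_b$. Client $m$ samples from a law $P_m$. The population is the mixture $P=\sum_m\pi_mP_m$, where the $\pi_m$ are the limiting client shares. Under $P$, define
\[
\eta(\bx)=\Pr(y=1\mid\bx),\qquad R(\bt)=\Pr\{y\ne\sign(\bar\bx^T\bt)\},\qquad R^*=\inf_{\bt}R(\bt),
\]
with $\sign(0)=1$. Thus $R^*$ is the quantity $R(\bt^*)$ of \citet{guo2025}. For $\lambda,\kappa\ge0$, let
\begin{equation}\label{F}
F_\kappa(\bt)=\E V_q(\bz^T\bt)+\frac\lambda2\bt^T\bm W\bt+\frac\kappa2\|\bt\|^2 .
\end{equation}

\section{Online federated learning with differential privacy}

Fix $\rho>0$ and penalties $\lambda_b\ge0$, and let $\bm\xi_b$ be the noise added at batch $b$. Put $\bA_0=\rho\bm I$ and
\begin{align*}
\bA_b&=\bA_{b-1}+\sum_{i\in D_b}\tilde V_q''(\bz_i^T\tth_{b-1})\bz_i\bz_i^T+n_b\lambda_b\bm I,\\
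\bU_b(\bt)&=\sum_{i\in D_b}V_q'(\bz_i^T\bt)\bz_i+(n_b\lambda_b\bm W+\rho\bm I)\bt+\bm\xi_b .
\end{align*}
Algorithm 2 of \citet{guo2025} solves $\bA_b\tth_b=(\bA_b-\rho\bm I)\tth_{b-1}-\nabla L_{D_b}(\tth_{b-1})-\bm\xi_b$, where $L_{D_b}$ is the penalized loss of the batch. Equivalently,
\begin{equation}\label{rec}
\tth_b=\tth_{b-1}-\bA_b^{-1}\bU_b(\tth_{b-1}).
\end{equation}
Their Theorem 3 states that $R(\tth_b)\to R^*$ in probability if $\lambda=O(1)$ and the ``true parameter'' $\bt_0$ is $O(1)$. It does not specify the sampling scheme or define $\bt_0$. Their proof uses $\bt_0$ as the root of the limiting penalized score, that is, the minimizer of $F_0$. We make the setting explicit as follows, writing $\sigma_b$ for the least eigenvalue of $\bA_b$.

\medskip
\textit{Condition 1}. The observations and the noise vectors are mutually independent. Each $P_m$ has finite second moments, $\E\bm\xi_b=\bm0$, and $\E\|\bm\xi_b\|^2\le C$.

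\textit{Condition 2}. The function $F_0$ has a unique minimizer $\bt_0$.

\textit{Condition 3} (long stream). The initial value $\tth_0$ is any fixed vector. For some $c\in(0,1)$, we have $n_b^{(m)}\ge cn_b$ for all $b$ and $m$. As $b\to\infty$,
\[
\lambda_b\to\lambda,\qquad \frac{n_b}{N_b}\to0,\qquad \frac{\rho b}{N_b}\to\kappa,\qquad \frac1{N_b}\sum_{j\le b}n_j^{(m)}\to\pi_m .
\]
If $\lambda=0$, we also require $\liminf_b\sigma_b/N_b>0$ almost surely.

\textit{Condition 3$'$} (finitely many batches). The number $b$ is fixed, $N_1\to\infty$, and $\tth_0\to\bt_0$ in probability. For each $j\le b$, we have $\lambda_j\to\lambda$ and $n_j^{(m)}/n_j\to\pi_m$. If $\lambda=0$, we also require $N_j/\sigma_j=O_p(1)$. In this regime we set $\kappa=0$.

\medskip
Under Conditions 1 and 2, $F_\kappa$ is convex with Lipschitz gradient and has a unique minimizer $\bt_\kappa$. In particular, its sublevel sets are compact.

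\medskip\noindent
\textbf{\textit{Remark 1:}}
Condition 1 covers both the Laplace and the Gaussian noise of \citet{guo2025}. Their scales are bounded in $b$ once the constants that define them are fixed. Clients with the same law may be merged, so the requirements on client shares are vacuous for homogeneous data. For $\lambda>0$, the eigenvalue bounds hold automatically, because $\sigma_b\ge\sum_{j\le b}n_j\lambda_j$. For $\lambda=0$, they express the nondegeneracy of $\bA_b/N_b$ that the original proof also uses. Condition 3$'$ reflects the original induction, which starts from consistent earlier estimates.

\medskip
The following proposition identifies the limit of the estimator.

\medskip\noindent
{\bf Proposition 1.} {\sl Under Conditions 1--3, $\tth_b\to\bt_\kappa$ almost surely. With Condition 3$'$ in place of Condition 3, the convergence holds in probability.}

\medskip\noindent
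\textbf{\textit{Note 1:}}
If the average batch size tends to infinity, then $\kappa=0$ and the limit is $\bt_0$. For batches of constant size $n$, the ridge term $\rho$ is charged again at every update and $\kappa=\rho/n$. Since $\nabla F_\kappa(\bt_0)=\kappa\bt_0$, the limit then differs from $\bt_0$ unless $\bt_0=\bm0$.

\medskip
The next result is the corrected form of Theorem 3 of \citet{guo2025}.

\medskip\noindent
{\bf Theorem 1.} {\sl Assume Conditions 1 and 2. The following limits hold almost surely under Condition 3, and in probability under Condition 3$'$.
\begin{enumerate}
\item[(i)] The DWD estimation error vanishes:
\[
\varepsilon_E:=\int\{V_q(\bz^T\tth_b)-V_q(\bz^T\bt_\kappa)\}\,dP\longrightarrow0.
\]
\item[(ii)] Suppose there are no ties, in the sense that $\Pr\{\bar\bx^T\bt_\kappa=0,\ \eta(\bx)\ne1/2\}=0$. Then $R(\tth_b)\to R(\bt_\kappa)$. Consequently,
\[
R(\tth_b)\to R^*\quad\text{if and only if}\quad R(\bt_\kappa)=R^*.
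\]
\item[(iii)] Suppose that $\kappa=0$ and that $f(\bx)=\bar\bx^T\bt_0$ minimizes $\E V_q\{yf(\bx)\}$ over all measurable $f$. Then $R^*$ is the Bayes risk and $R(\tth_b)\to R^*$.
\end{enumerate}}

\noindent
\textbf{\textit{Remark 2:}}
The original proof is devoted to showing $\varepsilon_E\to0$, which is part (i) with $\kappa=0$. It then quotes $R(\tth_b)-R^*\le(1+1/q)\varepsilon_E$ as its Lemma 2. Wherever that inequality is valid, part (i) gives the same conclusion. However, the bound of \citet{wang2018} measures DWD risk against all measurable functions, and Lemma 2 omits the resulting approximation error. Part (iii) treats the case in which this error is zero, without using the bound. For $\lambda>0$ that case forces $\bm W\bt_0=\bm0$, since the penalized and unpenalized scores both vanish at $\bt_0$. Part (ii) is therefore the informative statement for a fixed penalty.

\section{Examples}

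In this section, we show that both alternatives in Theorem 1(ii) occur. We take $\lambda>0$ and assume Conditions 1 and 3; Condition 2 is verified in the Appendix. The first example includes the balanced homogeneous simulation model of \citet{guo2025}.

\medskip\noindent
{\bf Proposition 2.} {\sl Let the labels be equally likely and $\bx\mid y\sim\mathcal N_p(y\bm\mu,v\bm I)$, where $\bm\mu\ne\bm0$ and $v>0$. For all $q,\lambda,\rho>0$, the risk $R(\tth_b)$ converges almost surely to the Bayes risk.}

\medskip\noindent
{\bf Proposition 3.} {\sl Given $q,\lambda,\rho>0$, choose $s\in(0,1]$ with $2s^2/\lambda\le u_0$ and $\rho s^2/\lambda<3/5$. Let $p=1$, $\Pr(y=1)=4/5$ and $x=sy$. Then $R^*=0$, whereas $R(\tth_b)\to1/5$ almost surely.}

\medskip\noindent
\textbf{\textit{Remark 3:}}
In Proposition 3 the covariate is bounded, $\lambda$ and $\bt_0$ are fixed, and $\rho$ may be as large as desired. Thus all the printed hypotheses of \citet{guo2025} can be met while the conclusion of their Theorem 3 fails. Some condition on the stream or the initial value is also necessary. In the model of Proposition 2, take a single batch and $\tth_0=(t,\bm0^T)^T$. As $N_1\to\infty$, \eqref{rec} gives $\|\tth_1-\tth_0\|\le\E\|\bz\|/\lambda+o_p(1)$. For large $t$, the risk therefore stays near $1/2$.

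\section{Conclusion}

We have obtained the limiting risk of the private online DWD classifier from a stability inequality, a descent inequality and continuity. Barring ties, the classifier is risk consistent exactly when the penalized population rule $\bt_\kappa$ is an optimal linear rule. This holds for balanced spherical Gaussian classes and can fail for separable data. We make no claim about rates, or about streams outside Conditions 3 and 3$'$, such as infinite streams of geometrically growing batches.

\section*{Appendix}

\noindent{\bf Proof of Proposition 1}:
\begin{proof}
Put $w_j=\sum_{i\in D_j}\|\bz_i\|^2+\|\bm\xi_j\|$. Since $\|\bz_i\|\ge1$, the definitions give $\E w_j\le Cn_j$ and
\begin{equation}\label{bounds}
\|\bA_j-\bA_{j-1}\|\le Cw_j,\qquad \|\bU_j(\bm0)\|\le w_j,\qquad \bU_j\text{ is $Cw_j$-Lipschitz}.
\end{equation}
Under Condition 3$'$, the vector $\bU_j(\bt_0)$ has mean $o(N_j)$, because $\nabla F_0(\bt_0)=\bm0$, and has variance $O(N_j)$. Induction on $j\le b$ then gives
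\[
\|\tth_j-\tth_{j-1}\|\le\sigma_j^{-1}\big\{\|\bU_j(\bt_0)\|+Cw_j\|\tth_{j-1}-\bt_0\|\big\}=o_p(1),
\]
which settles that case. From now on, assume Condition 3.

\medskip\noindent
\textit{Step 1: almost surely, $\|\tth_b\|$ does not tend to infinity.}
Define
\[
G_b(\bt)=\frac1{n_b}\sum_{i\in D_b}\E V_q(\bz_i^T\bt)+\frac12\bt^T\bm\Lambda_b\bt,\qquad \bm\Lambda_b=\lambda_b\bm W+\frac{\rho}{n_b}\bm I .
\]
Then $G_b$ is convex, $G_b(\bm0)=1$, $\E\bU_b(\bt)=n_b\nabla G_b(\bt)$, and $G_b\ge cF_0$ for large $b$. By convexity and the bound $\|\bm\Lambda_b\bt\|^2\le C\bt^T\bm\Lambda_b\bt$,
\begin{equation}\label{moments}
\bt^T\E\bU_b(\bt)\ge n_b\{G_b(\bt)-1\},\qquad \E\|\bU_b(\bt)\|^2\le Cn_b^2\{1+G_b(\bt)\}.
\end{equation}
Let $T_b=\rho+\sum_{j\le b}n_j\lambda_j$ and $Z_b=\tth_b^T\bA_b\tth_b/T_b$, so that $Z_b\ge\|\tth_b\|^2$. Writing $\bt=\tth_{b-1}$ and $\bU=\bU_b(\bt)$, we obtain from \eqref{rec} and \eqref{curv}
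\begin{align*}
T_bZ_b&=\bt^T\bA_b\bt-2\bt^T\bU+\bU^T\bA_b^{-1}\bU,\\
\bt^T\bA_b\bt&\le T_{b-1}Z_{b-1}+Cn_b+n_b\lambda_b\|\bt\|^2\le T_bZ_{b-1}+Cn_b .
\end{align*}
Let $\mathcal F_b$ be generated by the first $b$ batches and noise vectors. Since $\bA_b\succeq\sigma_{b-1}\bm I$, \eqref{moments} yields
\begin{equation}\label{drift}
\E(Z_b\mid\mathcal F_{b-1})\le Z_{b-1}+\frac{n_b}{T_b}\Big[C-2G_b(\tth_{b-1})+\frac{Cn_b}{\sigma_{b-1}}\{1+G_b(\tth_{b-1})\}\Big].
\end{equation}
Each $Z_b$ is integrable by induction, as $G_b(\tth_{b-1})\le C(1+Z_{b-1})$ and $\sigma_{b-1}\ge\rho$.

Almost surely $n_b/\sigma_{b-1}\to0$. Hence, if $\|\tth_b\|\to\infty$, the bracket in \eqref{drift} is eventually at most $-1$. Fix $k$, and let $B_b\in\mathcal F_{b-1}$ be the event that the bracket is at most $-1$ at all times in $(k,b]$. With $B=\bigcap_{b>k}B_b$,
\[
0\le\E(Z_b1_{B_b})\le\E(Z_{b-1}1_{B_{b-1}})-\frac{n_b}{T_b}\Pr(B),\qquad b>k.
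\]
Now $\sum_bn_b/T_b=\infty$, since $T_b\le CN_b$ and $n_b/N_b\sim\log(N_b/N_{b-1})$. Thus $\Pr(B)=0$ for every $k$, which proves the claim.

\medskip\noindent
\textit{Step 2: a window of batches is a descent step.}
Write $F=F_\kappa-\min F_\kappa$. Apply the strong law of large numbers to each client's observations, and to the independent sequences $(\bm\xi_j)$ and $(\|\bm\xi_j\|)$, whose variances are bounded. Almost surely,
\begin{equation}\label{lln}
\sum_{j\le b}(w_j-\E w_j)=o(N_b),\qquad \sum_{j\le b}\bU_j(\bt)=N_b\nabla F(\bt)+o(N_b).
\end{equation}
The second relation holds simultaneously for all rational $\bt$, and hence uniformly on compact sets by the Lipschitz bound in \eqref{bounds}. Fix a sample path on which \eqref{lln}, Step 1 and $\liminf_b\sigma_b/N_b>0$ hold. On this path, the eigenvalues of $\bA_b/N_b$ are bounded away from zero and, by \eqref{bounds} and \eqref{lln}, from infinity. By Step 1, there is $r\ge2$ such that the iterates visit the compact set $K=\{F\le r\}$ infinitely often.

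Take a small $h>0$, and then an index $a$ with $\tth_a\in K$ that is sufficiently large in terms of $h$. The constants below may depend on the path and on $K$, but not on $h$ or $a$. Let $a'$ be the last index with $N_{a'}\le(1+h)N_a$. Since $n_b/N_b\to0$, we have $N_{a'}/N_a\to1+h$ as $a\to\infty$. Subtracting \eqref{lln} at $a$ from \eqref{lln} at $a'$ gives
\begin{equation}\label{window}
\sum_{a<j\le a'}w_j=O(hN_a),\qquad \sum_{a<j\le a'}\bU_j(\tth_a)=hN_a\nabla F(\tth_a)+O(h^2N_a).
\end{equation}
As long as $\|\tth_{j-1}-\tth_a\|\le1$, the $j$th step has length $O(w_j/N_a)$ by \eqref{bounds}. These lengths sum to $O(h)$, which is less than $1$ for small $h$. So, for $a\le j\le a'$,
\begin{equation}\label{freeze}
\tth_j-\tth_a=O(h),\qquad \bA_j^{-1}-\bA_a^{-1}=\bA_j^{-1}(\bA_a-\bA_j)\bA_a^{-1}=O(h/N_a).
\end{equation}
Replacing $\bA_j^{-1}\bU_j(\tth_{j-1})$ by $\bA_a^{-1}\bU_j(\tth_a)$ therefore costs $O(hw_j/N_a)$. Summing \eqref{rec} over the window and using \eqref{window}, we find
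\[
\tth_{a'}-\tth_a=-hN_a\bA_a^{-1}\nabla F(\tth_a)+O(h^2).
\]
Since $\nabla F$ is Lipschitz, there is $c_1>0$ such that
\begin{equation}\label{descent}
F(\tth_{a'})\le F(\tth_a)-c_1h\|\nabla F(\tth_a)\|^2+Ch^2 .
\end{equation}

\medskip\noindent
\textit{Step 3: convergence.}
Fix $\delta\in(0,1)$. By convexity and compactness, $\|\nabla F\|$ is bounded away from zero on $K\cap\{F\ge\delta\}$. Choose $h$ so small that every late window starting in $K$ has two properties. First, $F$ stays within $\delta$ of its starting value, by \eqref{freeze}. Second, if the starting value is at least $\delta$, the window lowers $F$ by at least a fixed positive amount, by \eqref{descent}. Now place windows end to end, beginning at a late visit to $K$. Their endpoints stay in $K$, reach $\{F<\delta\}$ after finitely many windows, and then remain in $\{F\le2\delta\}$. Hence $\limsup_bF(\tth_b)\le3\delta$. As $\delta$ is arbitrary, $F(\tth_b)\to0$, and so $\tth_b\to\bt_\kappa$.
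\end{proof}

\noindent{\bf Proof of Theorem 1}:
\begin{proof}
(i) The loss is $1$-Lipschitz, so $|\varepsilon_E|\le\E\|\bz\|\,\|\tth_b-\bt_\kappa\|$. Apply Proposition 1.

(ii) We have $R(\bt)=\E\eta+\E[(1-2\eta)1\{\bar\bx^T\bt\ge0\}]$. In the absence of ties, the integrand is almost surely continuous at $\bt_\kappa$. By dominated convergence, so is $R$. Apply Proposition 1.

(iii) On the set where $\eta\ne1/2$ and $(2\eta-1)f\le0$, the conditional loss $\eta V_q(f)+(1-\eta)V_q(-f)$ is at least $1-(2\eta-1)f\ge1$. Replacing $f$ there by $u_0\sign(2\eta-1)$ lowers it to $1-u_0|2\eta-1|<1$. By minimality, the set is null. Thus there are no ties and $\sign(f)$ is a Bayes rule, so (ii) applies.
\end{proof}

\noindent{\bf Proof of Propositions 2 and 3}:
\begin{proof}
We first verify Condition 2 in both models. Since $V_q(u)\ge\max(-u,0)$ and each label has probability at least $1/5$,
\[
F_0(\bt)\ge|\beta_0|/5-\E\|\bx\|\,\|\bm\beta\|+\lambda\|\bm\beta\|^2/2 .
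\]
Hence a minimizer exists. All minimizers have the same $\bm\beta$, by strict convexity of the penalty. Suppose that two of them have different intercepts. Strict convexity of $V_q$ on $(u_0,\infty)$ forces $\bz^T\bt\le u_0$ almost surely at their midpoint $\bt$. The score equations there read $\E y=0$ and $\lambda\bm\beta=\E(y\bx)$. The first is false in Proposition 3. In Proposition 2, the second gives $\bm\beta=\bm\mu/\lambda\ne\bm0$, so $\bz^T\bt$ is unbounded above, a contradiction.

In Proposition 2, $F_\kappa$ is unchanged by negating $\beta_0$, and by negating the component of $\bm\beta$ orthogonal to $\bm\mu$. Uniqueness gives $\bt_\kappa=(0,t\bm\mu^T)^T$. The derivative of $F_\kappa$ along this line at $t=0$ is $-\|\bm\mu\|^2$, so $t>0$. The limiting classifier is the Bayes rule $\sign(\bm\mu^T\bx)$, which has no ties, and Theorem 1(ii) applies.

In Proposition 3, the rule $\sign(x)$ makes no errors, so $R^*=0$. Here
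\[
F_\kappa(\beta_0,\beta)=\tfrac45V_q(\beta_0+s\beta)+\tfrac15V_q(-\beta_0+s\beta)+\tfrac{\lambda+\kappa}2\beta^2+\tfrac\kappa2\beta_0^2,
\]
and $\kappa\le\rho$ because $N_b\ge b$. At the minimizer, the equation for $\beta$ gives $0<\beta\le s/\lambda$. If $\beta_0\le s\beta$, then $\beta_0+s\beta\le2s^2/\lambda\le u_0$, and
\[
\partial F_\kappa/\partial\beta_0\le-\tfrac45+\tfrac15+\rho s^2/\lambda<0,
\]
which is impossible. Thus both scores $\beta_0\pm s\beta$ are positive. There are no ties and $R(\bt_\kappa)=1/5$, so Theorem 1(ii) gives $R(\tth_b)\to1/5$.
\end{proof}

\end{document}
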